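\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\1}{\mathbf{1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\XY}{\XX\times\YY}
\newcommand{\IX}{\int_{\XX}}
\newcommand{\IY}{\int_{\YY}}
\newcommand{\IXY}{\int_{\XY}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\pp}{\textrm{-a.e.}}

\title[A short solution of the Schrödinger system]{A short proof of existence and uniqueness for the Schrödinger system}
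\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that the Schrödinger system has a unique solution when its kernel is positive and bounded, or merely positive and integrable with respect to the product of the marginals. This contains Fortet's theorems, in the form given to them by Léonard, and removes their additional hypotheses. The proof consists of a monotone iteration and an inclusion--exclusion inequality. It uses no topology, compactness or entropy.
\end{abstract}

\maketitle
\tableofcontents

The following question goes back to Schrödinger's articles \cite{Sch31,Sch32} on the most likely evolution of a cloud of independent particles. One is given two probability spaces $(\XX,\mu)$ and $(\YY,\nu)$ and a jointly measurable kernel
\[
p:\XY\to(0,\infty).
\]
Are there $\sigma$-finite measures $\ma$ on $\XX$ and $\mb$ on $\YY$ such that $p(x,y)\,\ma(dx)\mb(dy)$ has marginals $\mu$ and $\nu$? Written out, these two requirements form the \emph{Schrödinger system}
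\begin{equation}\label{eq-S}
\left\{
\begin{aligned}
\ma(dx)\IY p(x,y)\,\mb(dy)&=\mu(dx),\\
\mb(dy)\IX p(x,y)\,\ma(dx)&=\nu(dy).
\end{aligned}
\right.
\end{equation}
Uniqueness is always meant up to $(\ma,\mb)\mapsto(\kappa\ma,\kappa^{-1}\mb)$ with $\kappa>0$.

Fortet \cite{Fort40} gave the first existence proof, by successive approximations. It was rewritten by Essid and Pavon \cite{EP18}, then clarified and extended to measurable spaces by Léonard \cite{Leo19}. The main theorem of \cite{Leo19} says that \eqref{eq-S} has a unique solution if $p$ is positive and bounded and
\begin{equation}\label{eq-F}
\IY\frac{\nu(dy)}{\IX p(x,y)\,\mu(dx)}<\infty
\qquad\textrm{or}\qquad
\IX\frac{\mu(dx)}{\IY p(x,y)\,\nu(dy)}<\infty.
\end{equation}

Other methods come with other hypotheses. Beurling \cite{Beu60} and Hobby and Pyke \cite{HP65} solve the system for kernels bounded away from $0$ and $\infty$, continuous in the first case and measurable in the second. Entropy minimization requires a coupling of finite relative entropy, see \cite{RT93,Nutz22}, and the recent dual approach of Brannan and Gerolin \cite{BG26} requires $\log p$ to be integrable. The result closest to ours is due to Ghosal, Nutz and Bernton \cite[Corollary~2.6]{GNB22}. They need no entropy condition and allow any positive $p\in L^1(\mu\otimes\nu)$, provided that $p$ is continuous and that the spaces are Polish and satisfy Lebesgue's differentiation theorem.

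\subsection*{Motivation}

In \cite{Leo19}, the proof of the main theorem goes through ten lemmas. A second theorem, in which \eqref{eq-F} is traded for regularity of $p$, needs in addition an auxiliary Schrödinger system and a compactness argument. Léonard suggests there that improvements of Fortet's method should aim at avoiding integral conditions such as \eqref{eq-F}. We shall see that with a different truncation of the iteration, the condition can be dropped with nothing in its place, and that two short lemmas are then enough.

\section{Main results}

The kernel $p$ is positive and finite throughout, and all functions are measurable.

\subsection*{The theorem}

\begin{theorem}\label{res-main}
Suppose that $\IXY p\,d(\mu\otimes\nu)<\infty$, for instance that $p$ is bounded. Then \eqref{eq-S} has exactly one solution.
\end{theorem}

\begin{proof}
Uniqueness is Proposition \ref{res-unique}. Existence is proved in Section \ref{sec-exist}.
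\end{proof}

\subsection*{A necessary and sufficient condition}

Fortet's device of twisting the kernel, see \cite[Section~6]{Leo19}, turns the theorem into a characterization.

\begin{corollary}\label{res-iff}
The system \eqref{eq-S} has a solution if and only if there are functions $\alpha:\XX\to(0,\infty)$ and $\beta:\YY\to(0,\infty)$ such that
\begin{equation}\label{eq-iff}
\IXY \alpha(x)\beta(y)p(x,y)\,\mu(dx)\nu(dy)<\infty.
\end{equation}
The solution is then unique.
\end{corollary}

\begin{proof}
Under \eqref{eq-iff}, Theorem \ref{res-main} gives a solution $(\ma,\mb)$ for the kernel $\alpha\beta p$, and $(\alpha\ma,\beta\mb)$ is a solution for $p$. Conversely, a solution has positive densities with respect to $\mu$ and $\nu$ (see Section \ref{sec-prelim}), and with these as $\alpha$ and $\beta$ the integral equals $1$. Uniqueness is again Proposition \ref{res-unique}.
\end{proof}

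\begin{remarks}\
\begin{enumerate}[(a)]
\item Theorems 1.1 and 1.9 and Corollary 1.10 of \cite{Leo19} all assume that $p$ is positive and bounded, so they are special cases of Theorem \ref{res-main}.
\item Proposition 1.12 of \cite{Leo19} allows unbounded kernels. One of its hypotheses is that $\psi(y):=\IX p(x,y)U(x)^{-1}\mu(dx)$ is finite for some $U:\XX\to(0,\infty)$. This alone gives \eqref{eq-iff}, with $\alpha=1/U$ and $\beta=1/\psi$.
\item Every positive continuous kernel on $\Rn\times\Rn$ satisfies \eqref{eq-iff}, whatever the marginals. Indeed $p(x,y)\le M(|x|)M(|y|)$ with $M(t):=1\vee\max_{|x|,|y|\le t}p(x,y)$.
\end{enumerate}
\end{remarks}

\subsection*{Outline of the article}

Section \ref{sec-informal} describes the idea and its sources. The proof of Theorem \ref{res-main} is contained in Sections \ref{sec-prelim} and \ref{sec-exist}. It relies only on the Fubini--Tonelli theorem, Fatou's lemma and dominated convergence. Section \ref{sec-variant}, which is not needed for the results above, shows what condition \eqref{eq-F} adds.

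\section{Informal presentation of the proof}\label{sec-informal}

\subsection*{Ceilings instead of a floor}

Write $\ma=a\mu$ and $\mb=b\nu$. Solving the two equations of \eqref{eq-S} in turn gives an order preserving iteration for $a$, which has to be truncated to make it converge. Fortet imposes the floor $a\ge1$. A solution has no reason to be bounded below, so that an extra hypothesis is needed to keep his iterates from escaping to infinity.

We impose two ceilings, $a\le A$ and $b\le B$, where $A(x)$ and $B(y)$ are inverse quantiles of $p(x,\cdot)$ and $p(\cdot,y)$, up to a constant and rounding. The iterates cannot escape, but some mass may be lost where a ceiling is hit. Now $a$ and $b$ cannot both be small on most of their spaces, and as soon as one of them is at least $1$ on a third of its space, the ceiling of the other one is idle. So one of the marginals is correct. The two marginals have the same mass, hence the second one is correct too. To keep all integrals finite, we first cut the ceilings at constant heights $m$ and $n$, and remove these by monotonicity.

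\subsection*{Where the ideas come from}

The use of a truncated monotone iteration, and of total mass to turn an inequality into an equality, is Fortet's \cite{Fort40,Leo19}. Monotone iterations of this kind also appear in matching theory \cite{GKW15}, and capped iterations are standard in partial and unbalanced transport \cite{CPSV18,Bai24}. Confining the mass to a large rectangle by means of the marginals is the usual tightness argument of optimal transport. The uniqueness proof is the classical computation of a symmetrized relative entropy, with a bounded function in place of the logarithm. What we believe to be new is the choice of the ceilings, together with Lemma \ref{res-idle}.

\section{Preliminary results}\label{sec-prelim}

\subsection*{Notation}

We set $0^{-1}=\infty$, $\infty^{-1}=0$ and $0\cdot\infty=0$. The words increasing and decreasing are used in the wide sense. For nonnegative functions $a$ on $\XX$ and $b$ on $\YY$, let
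\[
Pb(x):=\IY p(x,y)b(y)\,\nu(dy),\qquad
P^*a(y):=\IX p(x,y)a(x)\,\mu(dx).
\]
The \emph{plan} of the pair $(a,b)$ is the measure $\pi(dxdy):=a(x)b(y)p(x,y)\,\mu(dx)\nu(dy)$. Its marginals are $(a\,Pb)\,\mu$ and $(b\,P^*a)\,\nu$, so that
\begin{equation}\label{eq-mass}
\IX a\,Pb\,d\mu=\pi(\XY)=\IY b\,P^*a\,d\nu.
\end{equation}

\subsection*{Reduction to densities}

Let $(\ma,\mb)$ solve \eqref{eq-S}. Then $\mu=h\ma$, where the function $h:=\IY p(\cdot,y)\,\mb(dy)$ is positive because $\mb\ne0$, and finite $\ma$-a.e.\ because $\mu$ is finite. Hence $\ma=a\mu$ for some $a:\XX\to(0,\infty)$. Likewise $\mb=b\nu$ for some $b:\YY\to(0,\infty)$, and \eqref{eq-S} reads
\begin{equation}\label{eq-D}
a\,Pb=1,\ \mu\pp,\qquad b\,P^*a=1,\ \nu\pp
\end{equation}
Conversely, finite nonnegative functions satisfying \eqref{eq-D} give a solution $(a\mu,b\nu)$ of \eqref{eq-S}.

\subsection*{Uniqueness}

No integrability of $p$ is required here.

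\begin{proposition}[Uniqueness]\label{res-unique}
The system \eqref{eq-S} has at most one solution.
\end{proposition}

\begin{proof}
Let $(a,b)$ and $(a',b')$ be positive finite solutions of \eqref{eq-D}, with plans $\pi$ and $\pi'$. Put $r:=a'/a$ and $s:=b/b'$, so that $d\pi'/d\pi=r(x)/s(y)$. As $\pi$ and $\pi'$ have the same marginals, they give the same integral to the bounded function $\arctan r(x)-\arctan s(y)$. That is,
\[
\IXY\big(\arctan r(x)-\arctan s(y)\big)\Big(\frac{r(x)}{s(y)}-1\Big)\,\pi(dxdy)=0.
\]
The integrand is positive unless $r(x)=s(y)$, and $\pi$ is equivalent to $\mu\otimes\nu$. Therefore $r(x)=s(y)$ for $\mu\otimes\nu$-almost all $(x,y)$. By Fubini's theorem, $r$ and $s$ are almost everywhere equal to the same constant $\kappa$, which means that $a'=\kappa a$ and $b'=\kappa^{-1}b$.
\end{proof}

\section{Solving the system}\label{sec-exist}

Let $p$ be integrable. Multiplying $p$ by a constant only rescales the solution, so we assume that
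\begin{equation}\label{eq-third}
\IXY p\,d(\mu\otimes\nu)\le 1/3.
\end{equation}
After removing a null set from each space, $P\1$ and $P^*\1$ are finite everywhere.

\subsection*{The ceilings}

Let $A(x)$ and $B(y)$ be the smallest positive integers such that
\[
\nu\big(A(x)\,p(x,\cdot)\ge6\big)\ge5/6,\qquad
\mu\big(B(y)\,p(\cdot,y)\ge6\big)\ge5/6.
\]
They exist because $p>0$, and they are measurable by Fubini's theorem. Two sets of probabilities at least $1/3$ and $5/6$ meet in a set of probability at least $1/6$. Hence, for all nonnegative functions $a$ and $b$,
\begin{equation}\label{eq-ceil}
\begin{aligned}
\nu(b\ge1)\ge1/3&\implies A\,Pb\ge1\ \textrm{ on }\XX,\\
\mu(a\ge1)\ge1/3&\implies B\,P^*a\ge1\ \textrm{ on }\YY.
\end{aligned}
\end{equation}

\subsection*{The capped system}

For integers $m,n\ge1$, consider the equations
\begin{equation}\label{eq-cap}
a=A\wedge m\wedge(Pb)^{-1},\qquad b=B\wedge n\wedge(P^*a)^{-1}.
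\end{equation}
Any nonnegative solution satisfies
\begin{equation}\label{eq-sub}
a\le A,\qquad b\le B,\qquad a\,Pb\le1,\qquad b\,P^*a\le1.
\end{equation}

\begin{lemma}[Monotone iteration]\label{res-iter}
The equations \eqref{eq-cap} have nonnegative solutions $(a_{mn},b_{mn})$ such that $a_{mn}$ increases with $m$ and decreases with $n$, while $b_{mn}$ decreases with $m$ and increases with $n$.
\end{lemma}

\begin{proof}
Start from $a_0:=0$ and define, for $k\ge0$,
\[
b_k:=B\wedge n\wedge(P^*a_k)^{-1},\qquad
a_{k+1}:=A\wedge m\wedge(Pb_k)^{-1}.
\]
Both operations reverse the order and $a_1\ge a_0$, so $(a_k)$ increases and $(b_k)$ decreases. These sequences are bounded by $m$ and $n$, and by dominated convergence their limits solve \eqref{eq-cap}. By induction on $k$, raising $m$ raises $a_k$ and lowers $b_k$, and raising $n$ does the opposite. The limits inherit these properties.
\end{proof}

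\begin{lemma}[One ceiling is idle]\label{res-idle}
If $(a,b)$ is a nonnegative solution of \eqref{eq-cap}, then
\[
a\,Pb=1\ \textrm{ on }\{A\le m\}\qquad\textrm{or}\qquad b\,P^*a=1\ \textrm{ on }\{B\le n\}.
\]
\end{lemma}

\begin{proof}
Note that $Pb$ and $P^*a$ are finite, since $a$ and $b$ are bounded. Let $\pi$ be the plan of $(a,b)$, and put $E:=\{a<1\}$ and $F:=\{b<1\}$. As $A\wedge m\ge1$, we have $a\,Pb=1$ on $E$. Likewise $b\,P^*a=1$ on $F$. Therefore
\[
\mu(E)+\nu(F)=\pi(E\times\YY)+\pi(\XX\times F)
\le\pi(\XY)+\pi(E\times F)\le1+1/3,
\]
by \eqref{eq-sub} and \eqref{eq-third}. So $\nu(F)\le2/3$ or $\mu(E)\le2/3$. In the first case \eqref{eq-ceil} gives $(Pb)^{-1}\le A$, and \eqref{eq-cap} reduces to $a=(Pb)^{-1}$ on $\{A\le m\}$. The second case is symmetric.
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{res-main}}

Let $\pi_{mn}$ be the plan of $(a_{mn},b_{mn})$ and let $R_j:=\{A\le j\}\times\{B\le j\}$. For all $m,n\ge j$,
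\begin{equation}\label{eq-rect}
\pi_{mn}(R_j)\ge1-\mu(A>j)-\nu(B>j).
\end{equation}
Indeed, in the first case of Lemma \ref{res-idle} the strip $\{A\le j\}\times\YY$ has mass $\mu(A\le j)$, while by \eqref{eq-sub} the strip $\XX\times\{B>j\}$ has mass at most $\nu(B>j)$. The second case is symmetric.

By Lemma \ref{res-iter}, the monotone limits
\[
a:=\lim_{n\to\infty}\lim_{m\to\infty}a_{mn},\qquad
b:=\lim_{n\to\infty}\lim_{m\to\infty}b_{mn}
\]
exist everywhere. At each of the two passages to the limit, \eqref{eq-sub} is preserved by Fatou's lemma, and \eqref{eq-rect} is preserved by dominated convergence, because the densities of the plans are at most $j^2p$ on $R_j$. Thus $a$ and $b$ are finite, and letting $j\to\infty$ shows that their plan has mass at least $1$. By \eqref{eq-mass}, the functions $a\,Pb\le1$ and $b\,P^*a\le1$ have integrals at least $1$. They are therefore equal to $1$ almost everywhere, which is \eqref{eq-D}. \hfill$\Box$

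\section{A variant under Fortet's condition}\label{sec-variant}

Condition \eqref{eq-F} is not needed for existence, but it carries one more piece of information: one of the densities is bounded below, as in \cite[Theorem~5.6]{Leo19}. For completeness we recover this as well. The argument is independent of Section \ref{sec-exist}. It is Fortet's, shortened by discarding one of his two truncations and by keeping track of the single number $\IY b_k\,d\nu$.

\begin{proposition}
If $p$ is bounded and $(P^*\1)^{-1}\in L^1(\nu)$, then \eqref{eq-D} has a finite solution with $a\ge1$.
\end{proposition}

\begin{proof}
We may assume that $p\le1$, since a constant factor can be absorbed in $b$. Define
\[
a_0:=\1,\qquad b_k:=(P^*a_k)^{-1},\qquad a_{k+1}:=1\vee(Pb_k)^{-1}.
\]
Then $(a_k)$ increases, $(b_k)$ decreases and $Pb_k\le\IY b_k\,d\nu\le\IY b_0\,d\nu<\infty$. If $b_k>0$ almost everywhere, as is the case for $k=0$, then $a_{k+1}$ is finite and $\IY b_k\,P^*a_{k+1}\,d\nu=\IX(1\vee Pb_k)\,d\mu<\infty$, so that $b_{k+1}>0$ almost everywhere. Hence $b_k\,P^*a_k=1$ almost everywhere for all $k$.

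If $\IY b_k\,d\nu\le1$ for some $k$, then $a_k\,Pb_k\le a_{k+1}\,Pb_k=1$, and $(a_k,b_k)$ is a solution by \eqref{eq-mass}. Otherwise, by dominated convergence, $b:=\lim_kb_k$ has integral at least $1$ and $a:=\lim_ka_k=1\vee(Pb)^{-1}$ is finite. Then $a\,Pb\ge1$, while $b\,P^*a\le1$ by Fatou's lemma, and $(a,b)$ is a solution by \eqref{eq-mass}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bai24}
Y.~Bai.
Sinkhorn algorithms and linear programming solvers for optimal partial transport problems.
arXiv:2407.06481.

\bibitem{Beu60}
A.~Beurling.
An automorphism of product measures.
\emph{Ann. of Math.} 72 (1960), 189--200.

\bibitem{BG26}
Z.~Brannan and A.~Gerolin.
Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm.
arXiv:2612.50181.

\bibitem{CPSV18}
L.~Chizat, G.~Peyré, B.~Schmitzer and F.-X.~Vialard.
Scaling algorithms for unbalanced optimal transport problems.
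\emph{Math. Comp.} 87 (2018). arXiv:1607.05816.

\bibitem{EP18}
M.~Essid and M.~Pavon.
Traversing the Schrödinger bridge strait: Robert Fortet's marvelous proof redux.
\emph{J. Optim. Theory Appl.} 181 (2019). arXiv:1805.02695.

\bibitem{Fort40}
R.~Fortet.
Résolution d'un système d'équations de M.~Schrödinger.
\emph{J. Math. Pures Appl.} 19 (1940), 83--105.

\bibitem{GKW15}
A.~Galichon, S.~D.~Kominers and S.~Weber.
The nonlinear Bernstein--Schrödinger equation in economics.
arXiv:1508.05114.

\bibitem{GNB22}
P.~Ghosal, M.~Nutz and E.~Bernton.
Stability of entropic optimal transport and Schrödinger bridges.
\emph{J. Funct. Anal.} 283 (2022). arXiv:2106.03670.

\bibitem{HP65}
C.~Hobby and R.~Pyke.
Doubly stochastic operators obtained from positive operators.
\emph{Pacific J. Math.} 15 (1965), 153--157.

\bibitem{Leo19}
C.~Léonard.
Revisiting Fortet's proof of existence of a solution to the Schrödinger system.
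arXiv:1904.13211.

\bibitem{Nutz22}
M.~Nutz.
\emph{Introduction to entropic optimal transport}.
Lecture notes, Columbia University, 2022.

\bibitem{RT93}
L.~Rüschendorf and W.~Thomsen.
Note on the Schrödinger equation and $I$-projections.
\emph{Statist. Probab. Lett.} 17 (1993), 369--375.

\bibitem{Sch31}
E.~Schrödinger.
Über die Umkehrung der Naturgesetze.
\emph{Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.} (1931), 144--153.

\bibitem{Sch32}
E.~Schrödinger.
Sur la théorie relativiste de l'électron et l'interprétation de la mécanique quantique.
\emph{Ann. Inst. H. Poincaré} 2 (1932), 269--310.

\end{thebibliography}

\end{document}
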